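# The Minimax Regret of Variable Selection with the Best-$k$ Fill-in for High Dimensional Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection scales Bayesian optimization (BO) to high dimensions by optimizing a few variables per round. The other variables must be filled in, and MCTS-VS copies them from the $k$ best points observed so far. Its regret analysis replaces this strategy by a worst-case one, and gives a bound that is linear in the horizon $T$. In this paper, we ask what the best-$k$ strategy itself costs when the selection rule and the optimizer are as good as possible. Suppose that the objective has smoothness $\nu\ge1$ and depends on $s$ unknown variables, that $d<s$ variables are selected per round, and that the noise is Gaussian. For every fixed $k$, we prove that the minimax regret is $\Theta(T/(\log T)^{\nu/(s-d)})$. For growing $k$, it is $T^{1+o(1)}k^{-\nu}$ up to $k=T^{\kappa}$, where $1/\kappa=3\nu+s+s/d-1$, and no larger $k$ improves the exponent. Thus the linear term can be removed, but for every $k$ the strategy is polynomially worse than unrestricted BO.

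## 1 Introduction

Bayesian optimization (BO) is widely used for black-box functions whose evaluations are costly and noisy. With many variables, fitting the surrogate and maximizing the acquisition function both become difficult. Variable selection methods [1, 2, 3] therefore optimize only a small subset of the variables in each round.

Such a method also needs a *fill-in strategy* for the remaining variables. Dropout-Copy [2] takes them from the best point found so far. In MCTS-VS, Song et al. [1] use the *best-$k$* strategy, which copies each unselected variable from a random one of the $k$ points with the largest observed values. They set $k=20$, report that a small $k$ converges prematurely, and advise a larger $k$ for larger budgets. However, $k$ does not appear in their regret bound. As in [2], the analysis assumes the worst possible fill-in, and pays a constant whenever a valid variable (one that affects the objective) is unselected.

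In this paper, we ask: *what is the smallest regret that any selection rule and any optimizer can achieve with the best-$k$ strategy, and how large must $k$ be?* We determine the exact order for every fixed $k$, and the exact exponent when $k$ is optimized. For example, take Lipschitz functions with six valid variables, and select two variables per round. The minimax regret has order $T/(\log T)^{1/4}$ for $k=20$, and is $T^{10/11+o(1)}$ for the best $k$. Without variable selection, it is $T^{7/8+o(1)}$.

The starting point is that, under noise, the $k$ best observations behave like a biased random sample of the whole history. A small sample changes too rarely to permit exploration. A large sample retains old values long after the optimum has been located, and mixes them into new queries. Our lower bounds show that no method avoids both effects. Our upper bounds come from a method called Steer-VS, which uses the selected variables to control the sample.

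## 2 Background

### 2.1 Bayesian Optimization

The goal is to maximize $f:[0,1]^D\to\mathbb R$. Round $t$ queries $\boldsymbol x^t$ and returns $y^t=f(\boldsymbol x^t)+\epsilon^t$, where the $\epsilon^t\sim\mathcal N(0,\eta^2)$ are independent and $\eta>0$. With $f^*=\max f$, the cumulative regret is $R_T=\sum_{t\le T}(f^*-f(\boldsymbol x^t))$.

For functions of $s$ variables with smoothness $\nu$, the minimax regret is $T^{1-\nu/(2\nu+s)}$ up to logarithmic factors. This is known for Lipschitz functions [4, 5], also when the $s$ variables are unknown [6], and for the Matérn reproducing kernel Hilbert space (RKHS) [7, 8].

### 2.2 High-dimensional Bayesian Optimization

**Variable Selection.** Li et al. [2] bounded the regret of random selection by a GP-UCB term [9] plus a term proportional to $T(D-d)$. Shen and Kingsford [3] fixed the unimportant variables in their analysis, and obtained a linear term with a smaller coefficient. Song et al. [1] allowed arbitrary selected sets $\mathbb M_t$. Their extra term is proportional to $\sum_t\sum_{i\notin\mathbb M_t}\alpha_i^*$, where $\alpha_i^*$ measures the importance of variable $i$. These analyses give neither a lower bound nor a dependence on $k$.

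**Restricted Search.** Sublinear regret is known for methods that maximize the acquisition function on a growing family of subspaces [10], or reset variables to defaults when little acquisition value is lost [11]. These methods can change every variable in a single round. Hayashi et al. [12] let the learner set some variables while the others are drawn from a fixed distribution, and compete with the best partial query. In our problem, the distribution is produced by the learner's own past, and the benchmark is $f^*$.

**Elitist Search.** Doerr and Lengler [13] studied the limitations of algorithms that keep only their best points. Antipov and Doerr [14] analyzed an evolutionary algorithm that keeps noisy values without re-evaluation. Both concern runtime on bit strings. Our learner remembers the entire history, and only its fill-in is elitist.

### 2.3 Reservoir Sampling

If $f$ is constant, the $k$ best observations form a uniform reservoir sample of the history [15]. Ben-Eliezer and Yogev [16] showed that such a sample remains representative when the stream is chosen adaptively. Lemma A.2 below is a version of this idea for a sample biased by $f$. Copying from a random earlier item produces power laws, as in Simon's model [17], and this is the source of the ratio $s/d$ in our exponent.

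## 3 Steer-VS Method

We first define the class of methods. The *archive* after round $t$ consists of the $\min\{k,t\}$ observations with the largest $y$-values, with repeated evaluations counted separately. A *best-$k$ method* chooses a constant number $n_0\ge1$ of initial points freely. Each later round has two steps.

1. The method selects $\mathbb M_t\subseteq[D]$ with $|\mathbb M_t|\le d$, and chooses the values of these variables. It may use the whole history, the horizon and randomization.
2. Each other variable is copied from an independently and uniformly chosen member of the archive.

This is the fill-in of Algorithm 1 in [1], with sample batch size one.

A variable is *pinned* if all archive members agree on it. It then stays pinned until it is selected with another value. A *target* is a pair $(\hat S,\boldsymbol z)$ with $|\hat S|=s$, and a query is *on target* if $\boldsymbol x_{\hat S}=\boldsymbol z_{\hat S}$. Steer-VS first finds a nearly optimal target, and then pins enough variables to keep every query on target. The noise makes this possible, because it allows worse points to enter the archive.

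---

**Algorithm 1** Steer-VS

**Parameters:** horizon $T$, archive size $k$, integers $N$, $n$ and $\Lambda$

**Process:**

1. Until round $2N$, select one uniformly random variable and give it a uniformly random value in $G=\{0,1/n,\dots,1\}$.
2. Compute a target $(\hat S,\boldsymbol z)$. From now on, give every selected variable $i$ the value $z_i$.
3. Split $\hat S$ into $b=\lceil s/d\rceil-2$ blocks of size $d$, a block $\mathbb A$ of size $d$, and a nonempty block $\mathbb A'$ of size at most $d$. Let $s'=s-bd$.
4. Select each of the first $b$ blocks in turn, until all observations made before its turn have left the archive. Let $\tau$ be the current round.
5. Select $\mathbb A$ until round $t_0=\Lambda^3\tau$.
6. Select $\mathbb A'$ until round $t_0+r_1$, where $r_1=\Lambda^4\tau$.
7. Select a fresh uniformly random $d$-subset of $\mathbb A\cup\mathbb A'$ in each round until $t_0+r_2$, where $r_2=\lceil k^{s'/d}\rceil r_1$.
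8. Call a round *bad* if it is at most $\tau$ or is off target. Select $\mathbb A$ until the observations from all bad rounds up to $t_0+r_2$ have left the archive.
9. Select $\mathbb A'$ in all remaining rounds.

---

### 3.1 Details of Steer-VS

The algorithm stops whenever round $T$ is reached. Line 1 keeps every grid value represented in the archive, so that the fill-in reaches the whole grid. Line 2 estimates $f$ by importance weighting, as specified in Lemmas A.4 and A.9. Line 4 pins the first $b$ blocks, each of which multiplies the elapsed time by roughly $k$.

Treating $\mathbb A$ in the same way would give $\lceil s/d\rceil$ in place of $s/d$. Lines 5–7 avoid this loss. They make the target dominant in the archive, and then remove old values from the last two blocks together. Line 8 pins $\mathbb A$, so all queries in line 9 are on target.

A constant-size archive cannot hold a fine grid. In that case we use a simpler variant, which visits $\Theta(\log T)$ coordinate slices by pinning, and then pins the target (Appendix A.2).

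## 4 Theoretical Analysis

Fix $1\le d<s\le D$. Let $\mathcal F$ consist of the functions $f(\boldsymbol x)=g(\boldsymbol x_S)$ with $S\subseteq[D]$, $|S|=s$ and $g\in\mathcal G$, where $\mathcal G$ satisfies the following assumption.

**Assumption 4.1.** $\mathcal G$ is a convex set of continuous functions on $[0,1]^s$. For some $\nu\ge1$, $B>0$ and integer $\ell\ge1$:

(i) Every $g\in\mathcal G$ satisfies $|g|\le B$. On every axis-parallel subcube of side $h$, it is uniformly within $Bh^\nu$ of a polynomial of degree at most $\ell$ in each variable.

(ii) For every $\phi\in C_c^\infty(\mathbb R^s)$, there is $c_\phi>0$ such that $c_\phi h^\nu\phi((\cdot-\boldsymbol z)/h)\in\mathcal G$ for all $\boldsymbol z$ and $0<h\le1$.

Lipschitz balls ($\nu=1$) and Hölder balls satisfy the assumption. So do balls of the Matérn-$\nu$ RKHS, which is the Sobolev space $H^{\nu+s/2}$ with an equivalent norm. There, (ii) follows by scaling, and (i) follows from the embedding into the Hölder–Zygmund space of order $\nu$ [18].

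We study
$$\mathcal R_T(k)=\inf_{\text{best-}k\text{ methods}}\ \sup_{f\in\mathcal F}\ \mathbb E R_T .$$
The method knows $\mathcal F$, but not $S$. Constants $c,C>0$ may depend on $D,s,d,n_0,\eta$ and $\mathcal G$, and $T$ is sufficiently large. All proofs are in Appendix A.

**Regret Analysis for Fixed $k$.** Theorem 4.2 shows that a constant-size archive permits sublinear regret, but only by a power of $\log T$. The case $k=1$ is the fill-in of Dropout-Copy, with points ranked by their observed values.

**Theorem 4.2.** *For every fixed $k\ge1$,*
$$\mathcal R_T(k)=\Theta\!\left(T(\log T)^{-\nu/(s-d)}\right).$$

**Regret Analysis for Growing $k$.** Theorem 4.3 shows that enlarging the archive gains a factor $k^\nu$, and that this gain stops at $k=T^\kappa$.

**Theorem 4.3.** *Let $\kappa=1/(3\nu+s+s/d-1)$. With constants independent of $k$,*
$$\mathcal R_T(k)\ge c\,T\min\{k,T^\kappa\}^{-\nu}(\log T)^{-5\nu}\quad\text{for all }k\ge1,\tag{1}$$
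$$\mathcal R_T(k)\le T k^{-\nu}e^{C\sqrt{\log T}}\quad\text{for }1\le k\le T^\kappa.\tag{2}$$
*In particular,*
$$\inf_{k\ge1}\mathcal R_T(k)=T^{\,1-\frac{\nu}{3\nu+s+s/d-1}+o(1)},$$
*and attaining this exponent requires $k\ge T^{\kappa-o(1)}$.*

The lower bounds hold even if $S$ is revealed and any number of variables outside $S$ may be selected. Hence $d/s$ can be read as a cap on the *recall* measured in [1], and the exponent contains its reciprocal.

The upper bound also applies in the Bayesian setting of [1]. A Gaussian process sample path of $s$ variables that satisfies their derivative assumption lies in a Lipschitz ball with probability $1-\delta$. By Markov's inequality, Steer-VS with $k=\lfloor T^{1/(s+2+s/d)}\rfloor$ then has $R_T\le T^{1-1/(s+2+s/d)+o(1)}$ with probability at least $1-2\delta$. When more than $d$ variables are valid, the bound of [1] is linear for every selection rule.

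**Insight.** The exponent can be read as follows. Searching at resolution $1/n$ needs $k\gtrsim n$, and locating a peak of that width takes $N\approx n^{2\nu+s}$ rounds. Some valid variable is refreshed at rate at most $d/s$, so the share of its old values decays no faster than $(N/t)^{d/s}$. Before this share reaches $1/n$, about $Nn^{s/d-1}$ queries are spoiled. Equating this number with $Tn^{-\nu}$ gives $n=T^\kappa$.

The loss comes from the fill-in. To see this, take Lipschitz functions with $s=D$, and copy the unselected variables from the *previous* query. Then any point can be reached in $D$ rounds, even with $d=1$. Phased elimination on a grid changes its query only $O(T^{s/(s+2)}\log T)$ times, so it retains the unrestricted rate $T^{(s+1)/(s+2)}$ up to logarithmic factors.

## 5 Conclusion

In this paper, we determined the cost of the best-$k$ fill-in when fewer variables are selected than are valid. A fixed $k$ improves on linear regret only logarithmically. The optimal exponent requires polynomially large $k$, and is strictly worse than that of unrestricted BO.

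The results have limitations. They are worst-case and asymptotic, they use Gaussian noise, and their constants depend on $D$. The lower bounds do not cover methods that sometimes select all valid variables, which MCTS-VS can do if its subsets are not capped. Eqs. (1) and (2) differ by a subpolynomial factor, and for $k>T^\kappa$ we prove only the lower bound. Finally, Steer-VS is designed to attain the rate and has not been evaluated experimentally.

## References

[1] L. Song, K. Xue, X. Huang, and C. Qian. Monte Carlo tree search based variable selection for high dimensional Bayesian optimization. *NeurIPS*, 2022.

[2] C. Li, S. Gupta, S. Rana, V. Nguyen, S. Venkatesh, and A. Shilton. High dimensional Bayesian optimization using dropout. *IJCAI*, 2017.

[3] Y. Shen and C. Kingsford. Computationally efficient high-dimensional Bayesian optimization via variable selection. arXiv:2109.09264.

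[4] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

[5] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *JMLR*, 2011.

[6] H. Tyagi and B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. arXiv:1304.5793.

[7] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[8] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

[9] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[10] H. Tran-The, S. Gupta, S. Rana, and S. Venkatesh. Trading convergence rate with computational budget in high dimensional Bayesian optimization. *AAAI*, 2020.

[11] S. Daulton, D. Eriksson, M. Balandat, and E. Bakshy. BONSAI: Bayesian optimization with natural simplicity and interpretability. arXiv:2602.07144.

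[12] S. Hayashi, J. Honda, and H. Kashima. Bayesian optimization with partially specified queries. *Machine Learning*, 2022.

[13] C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist selection weaken the performance of evolutionary algorithms? arXiv:1508.06802.

[14] D. Antipov and B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. arXiv:2409.00306.

[15] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 1985.

[16] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

[17] H. A. Simon. On a class of skew distribution functions. *Biometrika*, 1955.

[18] H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.

## A Details of Theoretical Analysis

By rescaling, assume $\eta=1$. Write $L=\log T$, and let $\bar\Phi$ be the standard Gaussian tail. The standard Mills ratio bounds give
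$$u\le-(\log\bar\Phi)'(u)\le1+\max\{u,0\}.\tag{3}$$
Define $\lambda(\omega)=e^{2\omega\sqrt L}$ and $\Lambda=\lceil L^4\lambda(2B)\rceil$. If $\bar\Phi(v)\ge1/T$, then $v\le\sqrt{2L}$. For such $v$ and $0\le\omega\le2B$, Eq. (3) implies
$$\bar\Phi(v+\omega)\ge\bar\Phi(v)/\lambda(\omega),\qquad \bar\Phi(v-\omega)\le\lambda(\omega)\bar\Phi(v).\tag{4}$$

### A.1 Auxiliary Lemmas

Lemma A.1 is a standard martingale Chernoff bound.

**Lemma A.1.** *Let $\xi_t\in\{0,1\}$ be adapted, with conditional means $q_t$, and let $0<\gamma\le1$. With probability at least $1-T^{-5}$, the sums over every subinterval of $[T]$ satisfy*
$$\Big|\sum\xi_t-\sum q_t\Big|\le\gamma\sum q_t+8L/\gamma .$$

*Proof.* The variable $\exp(\pm\gamma\sum\xi_t-(e^{\pm\gamma}-1)\sum q_t)$ has mean at most one, and $e^{\pm\gamma}-1\le\pm\gamma+\gamma^2$. By Markov's inequality, each sign and interval fails with probability at most $T^{-8}$. A union bound finishes the proof. ∎

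A *marking* is a rule that marks some rounds. The mark of round $t$ may depend on $f$, the past and $\boldsymbol x^t$, but not on $\epsilon^t$. Let $m_t$ count the marked rounds up to $t$, and let $p_t$ be the marked fraction of the archive after round $t$. Lemma A.2 compares the archive with the history.

**Lemma A.2.** *Let $k\ge L^4$ and $0\le\omega\le2B$. Each of the following holds with probability at least $1-T^{-3}$, simultaneously for all $t\le T$.*

*(a) If $f\ge f^*-\omega$ everywhere, then*
$$p_t\ge\frac{1-3/L}{\lambda(\omega)}\cdot\frac{m_t}{t}-\frac{8L^2}{k}.$$

*(b) Suppose that a second marking, with counts $m_t'$, marks only queries with $f\ge f^*-\omega$. Whenever $m_t'\ge1$,*
$$p_t\le(1+5/L)\lambda(\omega)\frac{m_t}{m_t'}+\frac{8L^2}{k}.$$

*Proof.* Put $\gamma=1/L$, so that $\gamma k\ge8L^2$. We apply Lemma A.1 to observations exceeding a fixed level, with the query and its marks revealed before the noise. Each part uses at most $T$ levels and two sequences per level, which gives the stated probability.

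(a) For $t\le k$, we have $p_t=m_t/t$. For $t>k$, choose $v$ with $\bar\Phi(v)=(1-2\gamma)k/t$. By Eq. (4), every observation exceeds $f^*+v$ with conditional probability between $\bar\Phi(v)/\lambda(\omega)$ and $\bar\Phi(v)$. There are at most $(1+\gamma)(1-2\gamma)k+8L^2\le k$ exceedances up to $t$, so all of them are in the archive. At least $(1-\gamma)m_t\bar\Phi(v)/\lambda(\omega)-8L^2$ of them are marked. Dividing by $k$ proves (a).

(b) Let $j=m_t'$. If $j\le(1+3\gamma)k$, then $p_t\le m_t/\min\{k,t\}\le(1+3\gamma)m_t/j$. Otherwise, take the level $f^*-\omega+v_j$, where $\bar\Phi(v_j)=(1+3\gamma)k/j$. The second marking supplies at least $(1-\gamma)(1+3\gamma)k-8L^2\ge k$ exceedances, so every archive member exceeds this level. By Eq. (4), the first marking has at most $(1+\gamma)m_t\lambda(\omega)\bar\Phi(v_j)+8L^2$ exceedances. Dividing by $k$ proves (b). ∎

Next we bound the time needed to remove marked observations completely.

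**Lemma A.3.** *Let $\tau\le T$ be a stopping time, and suppose that only rounds up to $\tau$ are marked. Let $\tau'$ be the first time at or after $\tau$ at which the archive has no marked member, truncated at $T$. Then $\mathbb E\tau'\le\mathbb E\tau+k\Lambda\,\mathbb Em_\tau$.*

*Proof.* Let $\Psi(y)=\min\{T,1/\bar\Phi(y+B)\}$. If no round is marked, then $\tau'=\tau$. Otherwise, let $y^*$ be the largest marked observation. Each later round exceeds it with conditional probability at least $\bar\Phi(y^*+B)$, and $k$ such rounds suffice. Thus the conditional mean of $\tau'-\tau$ is at most
$$k\Psi(y^*)\le k\sum_{t\text{ marked}}\Psi(y^t).$$
By Eq. (4), $\Psi(y^t)\le\lambda(2B)\min\{T,1/\bar\Phi(\epsilon^t)\}$. This bound is independent of the mark of round $t$. Since $\bar\Phi(\epsilon^t)$ is uniform on $[0,1]$, its mean is $\lambda(2B)(1+L)\le\Lambda$. Summing over the rounds proves the lemma. ∎

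Let $n$ be a multiple of $\ell$ and $G=\{0,1/n,\dots,1\}$. Let $H$ be the set of points of $G^D$ with at most $s$ nonzero coordinates. Lemma A.4 turns estimates on $H$ into a target.

**Lemma A.4.** *From estimates of $f$ on $H$ with errors at most $n^{-\nu}$, one can obtain a target such that every point on target has $f\ge f^*-Cn^{-\nu}$.*

*Proof.* Fix a countable subset of $\mathcal F$ that is dense in the supremum norm. Take its first member $f'$ that fits the estimates within $2n^{-\nu}$. (If the estimates are inaccurate and none fits, take any member.) Let $\hat S$ be its variable set and $\boldsymbol z$ a maximizer.

Put $\Delta=f-f'$, so $|\Delta|\le3n^{-\nu}$ on $H$. Let $\pi_A$ set the coordinates outside $A$ to zero. Since $f=f\circ\pi_S$ and $f'=f'\circ\pi_{\hat S}$,
$$\Delta=\Delta\circ\pi_S+\Delta\circ\pi_{\hat S}-\Delta\circ\pi_{S\cap\hat S}.$$
Hence $|\Delta|\le9n^{-\nu}$ on $G^D$.

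Partition the domain into cubes of side $\ell/n$. On each cube, $\Delta$ is within $2B(\ell/n)^\nu$ of a polynomial of degree at most $\ell$ in each variable. By Lagrange interpolation, this polynomial is bounded by a constant times its largest absolute value at the $(\ell+1)^D$ grid points of the cube. Thus $\|\Delta\|_\infty\le Cn^{-\nu}$. Every point on target maximizes $f'$, and the lemma follows. ∎

### A.2 Detailed Proof of Theorem 4.2

In all lower bounds, we fix $S=[s]$ and consider only these coordinates. Fix a smooth $\phi:\mathbb R^s\to[0,1]$ with maximum one and support inside $(0,1)^s$. For a cube $Q$ of side $h$, let $\phi_Q$ be $\phi$ rescaled to $Q$, so that $c_\phi h^\nu\phi_Q\in\mathcal G$.

**Lemma A.5.** *For every $k\ge1$, $\mathcal R_T(k)\ge c\,Tk^{-\nu}L^{-\nu/(s-d)}$, where $c$ is independent of $k$.*

*Proof.* Let $\bar d=s-d$, and run any method on $f\equiv0$. The observations are i.i.d., so the expected number that ever enter the archive is $\sum_{t\le T}\min\{1,k/t\}\le k(1+L)$.

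Each non-initial query copies at least $\bar d$ coordinates. Any $\bar d$ of them come from a tuple of observations that are in the archive together. An observation that leaves never returns, so all members of the tuple were present when the latest one entered. Each entry therefore creates at most $\bar dk^{\bar d-1}$ new tuples.

Divide $[0,1]^s$ into $n^s$ open cells of side $1/n$. A tuple and a set of $\bar d$ coordinates determine a $d$-dimensional slice, which meets at most $n^d$ cells. The expected number of visited cells is thus at most
$$n_0+\binom{s}{\bar d}\bar d\,k^{\bar d}(1+L)\,n^d .$$
For $n=\lceil CkL^{1/\bar d}\rceil$, this is at most $n^s/2$. Hence some cell $Q$ is never visited with probability at least $1/2$.

Now run the method on $c_\phi n^{-\nu}\phi_Q$ with the same randomness. The two runs agree until $Q$ is visited, so the expected regret is at least $c_\phi n^{-\nu}T/2$. ∎

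*Proof of Theorem 4.2.* Lemma A.5 gives the lower bound. For the upper bound, we describe a procedure without a time limit, and truncate it at $T$.

A *stage* pins one variable at a given value. Its level $v$ is the maximum of $v_0=B+\sqrt{L/2}$ and all observations so far. The stage selects that variable, with that value, until $k$ new observations exceed $v$. These observations then form the archive.

The set $H$ is covered by $\binom Ds(n+1)^{s-d}$ coordinate slices of dimension $d$. For each slice, pin its $D-d$ fixed variables. Then select its free variables and evaluate each of its grid points $\lceil4n^{2\nu}L\rceil$ times. After the last slice, obtain a target from the sample means by Lemma A.4, pin its variables, and remain on target.

There are at most $J=D\big(\binom Ds(n+1)^{s-d}+1\big)$ stages. Choose $n$ as the largest multiple of $\ell$ with $kJ\le L/16$, so $n=\Theta(L^{1/(s-d)})$. With probability $1-O(1/T)$, all sample means have error at most $n^{-\nu}$.

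It remains to bound the length of the stages. There are at most $L^C$ initial and sampling rounds. The probability that any of them exceeds $v_0$ is at most $L^CT^{-1/4}$.

For an observation $y$ that exceeds the level $v$ of its stage, define $E=((y-B)^2-(v-B)^2)/2$. By Eq. (3) and $f\le B$, for every query $\boldsymbol x$ and $u\ge v$,
$$\frac{\bar\Phi(u-f(\boldsymbol x))}{\bar\Phi(v-f(\boldsymbol x))}\le\exp\Big(-\frac{(u-B)^2-(v-B)^2}{2}\Big).$$
So $E$ is conditionally dominated by a standard exponential variable, and $e^{E/2}$ has conditional mean at most $2$. There are at most $kJ$ such observations. The sum of their $E$-values exceeds $L/4$ with probability at most $2^{kJ}e^{-L/8}\le T^{-1/16}$.

Outside these failure events, every level satisfies $(v-B)^2/2\le L/2$. A stage that starts at such a level has expected length at most $k/\bar\Phi(\sqrt L+2B)=T^{1/2+o(1)}$. Therefore
$$\mathbb ER_T\le T^{1/2+o(1)}+O(T^{15/16})+CTn^{-\nu}=O\big(TL^{-\nu/(s-d)}\big).\qquad∎$$

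### A.3 Detailed Proof of the Lower Bound in Theorem 4.3

For $k<L^4T^\kappa$, Eq. (1) follows from Lemma A.5. Assume $k\ge L^4T^\kappa$, and fix any best-$k$ method.

Partition $[0,1]$ into $4s$ equal intervals $I_1,\dots,I_{4s}$. Choose a smooth function $0\le g\le1$, supported inside the cubes $I_j^s$, that equals one on the concentric cubes of half the side. Divide each smaller cube into $n^s$ cells of side $h=1/(8sn)$, where $n=\lfloor c_0T^\kappa\rfloor$. For each cell $Q$, define
$$f_Q=ag+\varepsilon\phi_Q,\qquad a=L^{-2},\qquad\varepsilon=c_\phi h^\nu/2 .$$
By Assumption 4.1(ii) and convexity, $f_Q\in\mathcal G$. Set
$$N=\lfloor sn^s/\varepsilon^2\rfloor=\Theta(n^{2\nu+s}),\qquad T_1=\lfloor Nn^{s/d}\rfloor .$$
Since $\nu\ge1$, we have $2\nu+s+s/d\le1/\kappa$. Thus $T_1\le T$ for a small enough $c_0\in(0,1]$.

As $0\le f_Q\le2a$, Lemma A.2(a) shows that any given marking satisfies
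$$p_t\ge(1-4/L)\,m_t/t-8L^2/k\quad\text{for all }t\le T\tag{5}$$
with probability at least $1-T^{-3}$.

Lemma A.6 uses the usual packing argument [4, 7] to show that the first $N$ rounds cannot concentrate on the right interval.

**Lemma A.6.** *There are $I\in\{I_1,\dots,I_{4s}\}$ and a cell $Q\subset I^s$ such that the following event has probability at least $1/2$ under $f_Q$: for every $i\in[s]$, at least $N/2$ of the first $N$ queries have $x_i\notin I$.*

*Proof.* For each $i$, at most one interval contains more than half of the $N$ values. So in every run, the event fails for at most $s$ of the $4s$ intervals. Under the objective $ag$, its probability averaged over the $4sn^s$ cells is at least $3/4$.

Consider the laws of the first $N$ rounds under $ag$ and under $f_Q$. Their Kullback–Leibler divergence is at most $\varepsilon^2/2$ times the expected number of visits to $Q$ under $ag$. Its average over the cells is at most $\varepsilon^2N/(8sn^s)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence some cell has the required property. ∎

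From now on, the objective is this $f_Q$. Lemma A.7 shows that the early values persist, whichever variables are selected.

**Lemma A.7.** *Let $c_1=1/(12se^5)$. With probability at least $1/3$, at least $Z_0=c_1T_1/n$ queries lie outside $I^s$.*

*Proof.* For each $i\in[s]$, mark the rounds with $x_i\notin I$, and write $m_{i,t}$ and $p_{i,t}$ for this marking. For $t\ge N$, let
$$w_i(t)=\sum_{N<r\le t,\ i\in\mathbb M_r}\log\frac r{r-1}.$$
Since at most $d$ variables are selected per round, $\sum_iw_i(T_1)\le d\log(T_1/N)\le s\log n$.

Condition on the first $N$ rounds, and suppose that the event of Lemma A.6 holds. Define $U_{i,t}=t/(m_{i,t}-1)$, so $U_{i,N}\le3$. Let $\zeta_i$ be the first $t\ge N$ with $p_{i,t}<(1-5/L)m_{i,t}/t$.

Let $N\le t<\zeta_i$, and condition on the past and $\mathbb M_{t+1}$. If $i$ is selected, then $U_{i,t+1}\le U_{i,t}(t+1)/t$. Otherwise $m_{i,t}$ increases with probability $p_{i,t}$, and the conditional mean of $U_{i,t+1}$ is
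$$U_{i,t}\Big(1+\frac1t\Big)\Big(1-\frac{p_{i,t}}{m_{i,t}}\Big)\le U_{i,t}\,e^{5/(Lt)} .$$
Thus $U_{i,t}\exp\big(-w_i(t)-\frac5L\sum_{r=N}^{t-1}\frac1r\big)$, stopped at $\zeta_i$, is a nonnegative supermartingale. By Ville's inequality, all $s$ of these processes stay below $12s$ with conditional probability at least $3/4$. In that case,
$$m_{i,t}/t\ge c_1e^{-w_i(t)}\quad\text{for all }i\text{ and }N\le t\le\min\{\zeta_i,T_1\}.\tag{6}$$

With probability at least $3/8-sT^{-3}\ge1/3$, Eq. (6) holds and Eq. (5) holds for all $s$ markings. On this event, choose $i$ with $w_i(T_1)\le\log n$. Throughout the range of Eq. (6), $m_{i,t}/t\ge c_1/n\ge8L^3/k$. Eq. (5) then gives $p_{i,t}\ge(1-5/L)m_{i,t}/t$ on that range, which forces $\zeta_i>T_1$. Hence $m_{i,T_1}\ge Z_0$. ∎

A query in another cube $I_j^s$ may cost only $\varepsilon$, so Lemma A.7 alone is not enough. Call a query *inside*, *outside* or *mixed* if all, none, or only some of its $s$ coordinates are in $I$. Let $X_t$, $Y_t$ and $W_t$ count these three types. A mixed query lies in none of the cubes, and costs at least $a$. Lemma A.8 shows that using both of the first two types forces mixed queries.

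**Lemma A.8.** $\mathbb E\min\{X_T,T-X_T\}\le n_0+1+7\,\mathbb EW_T$.

*Proof.* Use the $2s$ markings given by $x_i\in I$ and by $x_i\notin I$. Consider a time $t\ge n_0$ at which $W_t\le t/3$ and the inequality in Eq. (5) holds for all of them.

Suppose that $X_t<Y_t$, so $Y_t\ge t/3$. Given $\mathbb M_{t+1}$, take an unselected $i\in[s]$. By Eq. (5), its fill-in lies outside $I$ with probability at least $1/4$, independently of the other coordinates. When the other $s-1$ coordinates are all in $I$, the query is inside or mixed according to this fill-in. Hence an inside query is at most three times as likely as a mixed one. If $Y_t<X_t$, the same argument applies to outside queries. If $X_t=Y_t$, their minimum cannot increase in the next round.

Thus, at such times, $\min\{X_t,Y_t\}$ increases with at most three times the probability that $W_t$ does. There are $n_0$ initial rounds, and at most $3W_T$ times with $W_t>t/3$. The expected number of times at which Eq. (5) fails is at most one. Therefore
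$$\mathbb E\min\{X_T,Y_T\}\le n_0+1+6\,\mathbb EW_T .$$
The lemma follows from $T-X_T=Y_T+W_T$. ∎

*Proof of Eq. (1).* We have $R_T\ge\varepsilon(T-X_T)$ and $R_T\ge aW_T$. Moreover, $\varepsilon T$ and $Z_0=\Theta(n^{1/\kappa-\nu})$ are both $\Theta(T^{1-\nu\kappa})$.

If $T-X_T\ge T/2$ with probability at least $1/6$, then $\mathbb ER_T\ge\varepsilon T/12$. Otherwise, Lemma A.7 gives $Z_0\le T-X_T<T/2$ with probability at least $1/6$. Lemma A.8 then yields $7\,\mathbb EW_T\ge Z_0/6-n_0-1$. In both cases, $\mathbb ER_T\ge c\,T^{1-\nu\kappa}L^{-2}$, which implies Eq. (1). ∎

### A.4 Detailed Proof of the Upper Bound in Theorem 4.3

Since $\Lambda=e^{O(\sqrt L)}$, Eq. (2) is trivial for $k<\Lambda^{D+1}$. Assume $\Lambda^{D+1}\le k\le T^\kappa$. Run Algorithm 1 from any initial points, with $N=\lceil k^{2\nu+s}\rceil$ and with $n$ the largest multiple of $\ell$ not exceeding $k\Lambda^{-D}$. Then $2N\le T$ and $n\ge k\Lambda^{-D}/2\ge\Lambda/2$.

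We first specify and analyze the estimate used in line 2.

**Lemma A.9.** *Line 2 can be implemented so that, with probability $1-O(T^{-2})$, every point on target has $f\ge f^*-\omega$, where $\omega=Cn^{-\nu}$.*

*Proof.* Fix $i\in[D]$ and $u\in G$, and mark the rounds with $x_i=u$. Lemma A.1 with $\gamma=1/2$ gives $m_N\ge N/(4D(n+1))$. For $N\le t\le2N$, Lemma A.2(a) gives
$$p_t\ge\frac1{16D\lambda(2B)(n+1)}-\frac{8L^2}k\ge\frac1{\Lambda(n+1)} .$$
Let $q_t(\boldsymbol x)$ be the conditional probability of querying $\boldsymbol x$ in round $t$. The method can compute it from the archive. By a union bound, with probability $1-O(T^{-2})$ every round $N<t\le2N$ satisfies
$$(n+1)^Dq_t(\boldsymbol x)\ge\Lambda^{-D}\quad\text{for all }\boldsymbol x\in G^D.\tag{7}$$

Let $\mathcal V$ be the span of the functions on $G^D$ that depend on at most $s$ coordinates. Let $K$ be its reproducing kernel under the uniform probability measure. Permuting the values of each coordinate preserves $\mathcal V$ and acts transitively on $G^D$. Hence
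$$K(\boldsymbol u,\boldsymbol u)=\dim\mathcal V\le\binom Ds(n+1)^s\quad\text{for every }\boldsymbol u\in G^D .$$
It follows that $|K|\le\dim\mathcal V$, and that $K(\boldsymbol u,\cdot)^2$ has mean $\dim\mathcal V$.

Estimate $f(\boldsymbol u)$ by the average over $N<t\le2N$ of the Horvitz–Thompson terms
$$\xi_t=\frac{y^tK(\boldsymbol u,\boldsymbol x^t)}{(n+1)^Dq_t(\boldsymbol x^t)},$$
with $\xi_t=0$ if $\boldsymbol x^t\notin G^D$. Put $\Gamma=\Lambda^D\dim\mathcal V$. In a round satisfying Eq. (7), $\xi_t$ has conditional mean $f(\boldsymbol u)$, because $f|_{G^D}\in\mathcal V$. For $j\ge2$, its conditional $j$-th absolute moment is at most $j!\,C^j\Gamma^{j-1}$.

Whether Eq. (7) holds is determined before the round, so the martingale Bernstein inequality applies to these rounds. The probability that Eq. (7) holds throughout and the error exceeds $n^{-\nu}$ is at most
$$2\exp(-cNn^{-2\nu}/\Gamma)\le2\exp(-c\Lambda).$$
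Here we used $N\ge(n\Lambda^D)^{2\nu+s}$. Since $\Lambda\ge L^4$, a union bound over $H$ and Lemma A.4 finish the proof. ∎

Next we count the bad rounds defined in line 8. Truncate $\tau$ at $T$, and let $W_t$ now denote the number of bad rounds up to $t$. The key point is that the target is nearly optimal, so once it dominates, ranking by $y$ gives the old values almost no advantage.

**Lemma A.10.** *With probability at least $1-1/T$, $W_t\le CL^3\max\{t,r_2\}/k$ for all $t\le T$.*

*Proof.* For $i\in\mathbb A\cup\mathbb A'$, mark round $t$ if $t\le\tau$ or $x_i^t\ne z_i$. Let $m_i(r)$ be the number of marks up to round $t_0+r$, and let $\sigma_i(r)=m_i(r)/r$. We only consider $t_0+r\le T$. The first $b$ blocks are pinned after $\tau$, so every bad round is marked for some $i$.

We work on the event of Lemma A.9 and on the events of a constant number of applications of Lemmas A.1 and A.2, with $\gamma=1/L$. The total failure probability is $O(T^{-2})$.

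*Step 1: the start of line 6.* Let $r_0=\Lambda\tau$ and $i\in\mathbb A$. Since $m_i(0)=\tau$, we have $m_i(r)\le2\Lambda\tau$ for $r\le r_0$. Apply Lemma A.2(b) with $2B$ in place of $\omega$ and with all rounds as the second marking. During these rounds, the marked fraction of the archive is at most
$$4\lambda(2B)/\Lambda^2+8L^2/k\le1/\Lambda .$$
Lemma A.1 gives $m_i(r_0)\le\tau+2r_0/\Lambda+8L^2\le4\tau$. A variable in $\mathbb A'$ receives no mark during line 6. Thus
$$\sigma_i(r_0)\le4/\Lambda\quad(i\in\mathbb A),\qquad\sigma_i(r_1)\le t_0/r_1=1/\Lambda\quad(i\in\mathbb A').\tag{8}$$

*Step 2: a recursion.* Call $r\ge r_0$ *regular* if at most $r/L$ of the rounds $t_0+1,\dots,t_0+r$ are off target. Let $r_0\le u\le r$, and suppose that $u,\dots,r-1$ are regular. Suppose also that in each of the rounds $t_0+u+1,\dots,t_0+r$, variable $i$ is unselected with conditional probability at most $\beta\le1$. We claim that
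$$\sigma_i(r)\le C\sigma_i(u)(u/r)^{1-\beta}+CL^3/k.\tag{9}$$

Apply Lemma A.2(b), with the second marking given by the rounds after $t_0$ that are on target and have $f\ge f^*-\omega$. Since $\omega\le C/\Lambda$, we have $\lambda(\omega)\le1+1/L$. For $u\le j<r$, round $t_0+j+1$ is therefore marked for $i$ with conditional probability
$$\theta_j\le\beta(1+C/L)\,m_i(j)/j+8L^2/k .$$
By Lemma A.1,
$$m_i(j)\le\mu_j:=m_i(u)+8L^2+(1+1/L)\sum_{j'=u}^{j-1}\theta_{j'} .$$
Consequently,
$$\mu_{j+1}\le\Big(1+\frac{\beta+C/L}j\Big)\mu_j+\frac{16L^2}k .$$
The product of these factors over $u'\le j<r$ is at most $C(r/u')^\beta$. Iterating gives
$$m_i(r)\le C\big(m_i(u)+8L^2\big)(r/u)^\beta+\frac{CL^2}k\sum_{u'=u+1}^r\frac r{u'} .$$
As $u\ge\tau\ge k$, this proves Eq. (9).

*Step 3: every $r\ge r_0$ is regular.* The number of off-target rounds among the $r$ rounds after $t_0$ is at most $\sum_{i\in\mathbb A}m_i(r)$ for $r\le r_1$. For larger $r$, it is at most $\sum_{i\in\mathbb A\cup\mathbb A'}m_i(r)$.

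By Eq. (8), $r_0$ is regular. Suppose that $r_0,\dots,r-1$ are regular. Apply Eq. (9) with $\beta=1$, starting from $r_0$ for $i\in\mathbb A$ and from $r_1$ for $i\in\mathbb A'$. Every term in the relevant sum is at most $Cr/\Lambda$. Hence $r$ is regular.

*Step 4: the decay in line 7.* For $r_1\le r\le r_2$, apply Eq. (9) with $u=r_1$ and $\beta=1-d/s'$. This gives
$$m_i(r)\le Cr(r_1/r)^{d/s'}+CL^3r/k\le CL^3r_2/k,$$
because the first term increases with $r$ and $(r_1/r_2)^{d/s'}\le1/k$. For $r\ge r_2$, Eq. (9) with $u=r_2$ and $\beta=1$ gives $m_i(r)\le CL^3r/k$.

Summing over $i$ proves the lemma for $t\ge t_0+r_1$. For smaller $t$, we have $W_t\le2r_1\le2r_2/k$. ∎

We can now finish the proof of Theorem 4.3.

*Proof of Eq. (2).* Apply Lemma A.3 to each block in line 4, marking all earlier rounds. This gives $\mathbb E\tau\le2N(1+k\Lambda)^b$. Since $b+s'/d=s/d$,
$$\mathbb Er_2\le\Lambda^Ck^{2\nu+s+s/d}.$$

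Let $t_2$ and $t_3$ be the ends of lines 7 and 8, truncated at $T$. As $t_2\le2r_2$ and $r_2\ge k$, Lemma A.10 gives $\mathbb EW_{t_2}\le CL^3\,\mathbb Er_2/k$. By Lemma A.3, with the bad rounds up to $t_2$ marked,
$$\mathbb Et_3\le\mathbb Et_2+k\Lambda\,\mathbb EW_{t_2}\le C\Lambda L^3\,\mathbb Er_2 .$$

When line 8 ends, every archive member is on target or was queried in line 8. Thus $\mathbb A$ is pinned at $\boldsymbol z$, and line 9 has no bad round. Lemma A.10 now yields
$$\mathbb EW_T=\mathbb EW_{t_3}\le\frac{CL^3(\mathbb Et_3+\mathbb Er_2)}k+1\le\Lambda^Ck^{2\nu+s+s/d-1}=\Lambda^Ck^{1/\kappa-\nu}.$$

A bad round costs at most $2B$. On the event of Lemma A.9, every other round costs at most $\omega\le\Lambda^Ck^{-\nu}$. Since $k^{1/\kappa}\le T$,
$$\mathbb ER_T\le2B\,\mathbb EW_T+\omega T+O(1)\le\Lambda^CTk^{-\nu}.$$
This is Eq. (2). Taking $k=\lfloor T^\kappa\rfloor$ and comparing with Eq. (1) gives the last statement of Theorem 4.3. ∎
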